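\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{la}[thm]{Lemma}

\title[Nearly Ideal Shares for Two Participants]{Any Two Participants in an Access Structure Induced by a Matroid Can Have Nearly Ideal Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An ideal access structure is induced by a matroid, and the Vamos matroid shows that the converse fails. We prove that the converse holds two participants at a time. An access structure is induced by a matroid if and only if, for every two participants, there are perfect schemes in which the entropies of their shares are arbitrarily close, in ratio, to that of the secret. The other shares are unrestricted. More generally, we determine the share entropies that can be approached by any two participants in any access structure. The Vamos matroid shows that the characterization fails for three participants, for linear schemes, and for exactly ideal shares.
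\end{abstract}

\maketitle

\section{Introduction}

Suppose that a secret is to be shared among a finite set $P$ of participants, and that an {\it access structure} $\Gamma$ lists the {\it qualified} subsets of $P$, those that should be able to recover it. Supersets of qualified sets are qualified. We assume that $|P|\geq 2$, that the empty set is unqualified, and that every participant lies in a minimal qualified set. We measure the size of a share by its Shannon entropy. In a perfect scheme no share is smaller than the secret, and a share of the same size as the secret is called {\it ideal}.

Brickell and Davenport \cite{BD} showed that if all shares can be ideal at once, then $\Gamma$ is induced by a matroid. Mart\'i-Farr\'e and Padr\'o \cite{MFP} reached the same conclusion from an information rate greater than $2/3$. Seymour \cite{Sey92} disproved the converse using the Vamos matroid. Its two access structures $V_1$ and $V_6$ have information rates strictly below one, as was shown by Beimel, Livne, and Padr\'o \cite{BLP}. Metcalf-Burton \cite{MB} obtained the upper bounds $19/21$ and $17/19$, and later work went further, for instance to $491/561$ for $V_1$ \cite{GR}. For linear schemes both rates are $3/4$ \cite{FKMP}. Trade-offs between the sizes of different shares are known for some special families; see \cite{HC} for a recent example.

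The arguments in \cite{MB} begin by bounding every share, but they use the bound for only four participants of $V_1$ and five of $V_6$. This suggests a question. How many participants must we restrict before an access structure induced by a matroid can be seen to be far from ideal?

Here we show that two are never enough, whatever the matroid. Any two participants can be given shares of entropy $H(S)+O(\log H(S))$ in a perfect scheme, where $H(S)$ is the entropy of the secret and the other shares are unrestricted (Theorem \ref{main}). Together with the lower bound of \cite{MFP}, this characterizes the access structures induced by matroids in terms of secret sharing alone. It also shows that Shannon inequalities determine which share sizes can be approached by two participants in any access structure (Theorem \ref{region}).

For the Vamos matroid the answer to the question is exactly three (Theorem \ref{three}). We also find two participants of $V_1$ whose shares cannot both be nearly ideal in a linear scheme, and cannot both be exactly ideal in any scheme. As their shares approach the ideal size, a third share must grow without bound (Theorem \ref{sharp}).

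\section{Secret Sharing Schemes}

A {\it (perfect) secret sharing scheme} for $\Gamma$ consists of finitely valued random variables, one for each participant and one, $S$, for the secret. We require $H(S)>0$, $H(S|X)=0$ for $X\in\Gamma$, and $H(S|X)=H(S)$ for $X\notin\Gamma$. The scheme is {\it linear} if all these variables are linear functions of one uniformly random vector over a finite field. Logarithms are to base two, and juxtaposition of sets or participants denotes union.

For a nonempty set $I\subseteq P$ put
$$\rho_I(\Gamma)=\sup\ \min_{x\in I}\frac{H(S)}{H(x)},$$
the supremum being over all schemes for $\Gamma$. Thus $\rho_P(\Gamma)$ is the usual information rate. The {\it $k$-local information rate} $\rho_k(\Gamma)$ is the least value of $\rho_I(\Gamma)$ with $|I|\leq k$.

Our constructions pass through a weaker notion. Let $N\geq2$ and $G=\mathbb{Z}/N\mathbb{Z}$. A {\it sharing rule} gives, for each $s\in G$, a probability distribution $\mu_s$ on a finite product $\prod_{i\in P}\Omega_i$. It also gives each minimal qualified set a {\it decoder}, which is a function from the shares of that set to $G$. The rule is {\it private} if the marginal of $\mu_s$ on each unqualified set does not depend on $s$. Its {\it total error} is
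$$\delta=\sum_{s\in G}\mu_s(\text{some decoder does not output }s).$$
A private rule with $\delta=0$, applied to a uniform secret, is a perfect scheme.

To {\it split} an element of a finite abelian group among a nonempty set $Y$ is to give the members of $Y$ uniformly random summands with that sum. All splittings use fresh randomness, so a set that misses a member of $Y$ sees only independent uniform values. Any finite piece of data can be encoded in a group and split.

Splitting among the empty set will mean publishing. Published values can be removed afterwards. Indeed, if a rule is private when every set sees them, then their distribution does not depend on $s$, and conditioning on any one outcome leaves a private rule with the same sets $\Omega_i$. By averaging, some outcome does not increase the total error.

\section{Normalized Entropy}

Given a scheme, let $h=H/H(S)$, and let $i(X;Y|Z)$ be the conditional mutual information divided by $H(S)$. The first three lemmas are standard.

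\begin{la}\label{step}
If $X\notin\Gamma$ and $XY\in\Gamma$, then $h(Y|X)=1+h(Y|XS)\geq1$. In particular, $h(x)\geq1$ for every participant $x$.
\end{la}
\begin{proof}
We have $h(Y|X)=h(YS|X)=h(S|X)+h(Y|XS)$. For the last claim, let $Xx$ be a minimal qualified set with $x\notin X$.
\end{proof}

\begin{la}\label{twoways}
If $X\notin\Gamma$ and $Xp,Xq\in\Gamma$, then $h(pq|X)\leq h(p)+h(q)-1$.
\end{la}
\begin{proof}
Since $Xp$ determines $S$, we have $h(q|Xp)\leq h(q|XS)=h(q|X)-1$. Add $h(p|X)$ to both sides.
\end{proof}

Let $x,y$ be distinct participants. A {\it ladder} for them is a chain $T_1\subseteq T_2\subseteq T_3$ of subsets of $P\setminus\{x,y\}$ such that, possibly after interchanging $x$ and $y$,
$$T_1xy,\ T_2x,\ T_3y\in\Gamma\qquad\text{and}\qquad T_1x,\ T_2y,\ T_3\notin\Gamma.$$
This is a short independent sequence in the sense of \cite{BDDV,MFP}.

\begin{la}\label{ladder}
If $x,y$ have a ladder, then $h(x)+h(y)\geq3$.
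\end{la}
\begin{proof}
By Lemma \ref{step}, $h(y|T_2)\geq h(y|T_3)\geq1$ and $h(x|T_2y)\geq1$, so $h(xy|T_2)\geq2$. The same lemma gives
$$h(y|T_1x)=1+h(y|T_1xS)\geq1+h(y|T_2xS)=1+h(y|T_2x).$$
Adding $h(x|T_1)\geq h(x|T_2)$, we get $h(xy|T_1)\geq 1+h(xy|T_2)\geq3$.
\end{proof}

\section{Matroids and Ladders}

Let a matroid on $P\cup\{S\}$ have rank function $r$, with $r(S)=1$. It {\it induces} the access structure whose qualified sets are the $X\subseteq P$ with $r(XS)=r(X)$. The element $S$ is the {\it dealer}. Such structures are also called matroid ports.

A {\it minor} of $\Gamma$ is a structure $\{X\subseteq P':XZ\in\Gamma\}$, where $P'$ and $Z$ are disjoint subsets of $P$. Seymour \cite{Sey76} proved that $\Gamma$ is induced by a matroid if and only if it has no minor isomorphic to one of the structures in the left column below, where $n\geq3$.
$$\begin{array}{l|cccc}
\text{minimal qualified sets}&x&y&T_2&T_3\\ \hline
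ab,\ bc,\ cd&b&c&a&ad\\
ab,\ ac,\ ad,\ bc&a&b&d&cd\\
ab,\ ac,\ bcd&a&b&c&cd\\
kp_1,\ \dots,\ kp_n,\ p_1\cdots p_n&k&p_1&p_2&p_2\cdots p_n
\end{array}$$
The next lemma is essentially the argument of \cite{MFP}.

\begin{la}\label{ports}
An access structure is induced by a matroid if and only if no two participants have a ladder.
\end{la}
\begin{proof}
The proof of Lemma \ref{ladder} uses only monotonicity, submodularity, and the values of $h(S|X)$. It therefore applies to the rank function of a matroid inducing $\Gamma$. Since $r(x)+r(y)\leq2$, there is no ladder.

Conversely, the table gives a ladder with $T_1=\emptyset$ in each forbidden minor. Adding $Z$ to its three sets gives a ladder in $\Gamma$.
\end{proof}

\section{Removing Rare Errors}

Our main construction is exactly private, but it fails to decode with a very small probability. The relation between perfect schemes and such relaxations has been studied, for example, in \cite{Kaced}. We need only the following statement.

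\begin{la}\label{repair}
Let $n=|P|$, and suppose that $\Gamma$ has a private sharing rule with total error $\delta$. Then $\Gamma$ has a perfect scheme with secret uniform on $G$ in which every participant $j$ satisfies
$$H(j)\leq\log|\Omega_j|+1+6^n(1+3^nN)^n\,\delta\log N.$$
\end{la}
\begin{proof}
A {\it state} is a triple $\theta=(W,v,c)$, where $W\subseteq P$, $v\in\prod_{j\in W}\Omega_j$, and $c$ maps the nonempty subsets of $P$ to $G$. Its {\it level} is $|W|$. We deal shares from a state as follows. Each $j\in W$ receives only $v_j$. Each value $c(Y)$ is split among $Y$, and the summands belonging to members of $W$ are discarded. A participant outside $W$ receives his summands, with a mark that distinguishes this kind of share.

A minimal qualified set $Q$ uses its old decoder if none of its members is marked. Otherwise its marked members recover and output $c(Q\setminus W)$. The distribution of the shares of a set $U$ depends only on the {\it restriction} $\theta|U$, which consists of $W\cap U$, the values of $v$ on $W\cap U$, and the values of $c$ on subsets of $U$. We extend restriction linearly to formal sums of states.

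Call a state {\it $s$-standard} if $W\notin\Gamma$ and $c(Y)=s$ whenever $YW\in\Gamma$. In such a state every decoder outputs $s$. For $Z\notin\Gamma$, let $c_{Z,s}(Y)=s$ if $YZ\in\Gamma$, and let $c_{Z,s}(Y)=c(Y)$ otherwise. Define
$$R_s(\theta)=\sum_{\substack{Z\subseteq W\\ Z\notin\Gamma}}\ \sum_{Z'\subseteq Z}(-1)^{|Z\setminus Z'|}\,(Z',\,v|_{Z'},\,c_{Z,s}).$$
This sum has three properties.
\begin{enumerate}[(i)]
\item It has at most $3^n$ terms, and each is $s$-standard.
\item If $W\notin\Gamma$, then exactly one term has level $|W|$ and the others have smaller level. That term has coefficient $+1$, and it equals $\theta$ if $\theta$ is $s$-standard.
\item $R_s(\theta)|U=\theta|U$ for every unqualified $U$.
\end{enumerate}
The first two are immediate. For (iii), suppose first that $Z\not\subseteq U$. Adding or removing a fixed element of $Z\setminus U$ in $Z'$ changes the sign but not the restriction, so the inner sum contributes nothing. Every $Z\subseteq W\cap U$ is unqualified, and for such $Z$ the functions $c_{Z,s}$ and $c$ agree on subsets of $U$. Summing over $Z'\subseteq Z\subseteq W\cap U$ then leaves only the term $Z'=W\cap U$.

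Regard $\mu_s$ as a combination of the states $(P,v,0)$. Form $\nu_s$ from it by replacing each state $\theta$ that is not decoded to $s$ with $R_s(\theta)$. Then:
\begin{itemize}
\item every state occurring in $\nu_s$ is decoded to $s$;
\item negative coefficients occur only on $s$-standard states;
\item for unqualified $U$, the restriction $\nu_s|U$ does not depend on $s$.
\end{itemize}

We remove the negative coefficients in $n$ rounds, treating the levels $n-1,\dots,0$ in turn. For each state $\theta$ of the current level let $m(\theta)=\max(0,\max_s(-\nu_s(\theta)))$, and add $\sum_\theta m(\theta)R_s(\theta)$ to $\nu_s$ for every $s$. By (i) and (iii) the three properties of $\nu_s$ persist. By (ii) the higher levels are unchanged and the current level becomes nonnegative.

Let $M$ be the total absolute weight, summed over $s$, of all terms introduced so far through the sums $R_s$. At first $M\leq3^n\delta$. In each round $\sum_\theta m(\theta)\leq M$, so $M$ grows by a factor of at most $1+3^nN$. At the end, therefore, $M\leq3^n(1+3^nN)^n\delta$.

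By (iii) with $U=\emptyset$, the coefficients of each $R_s(\theta)$ sum to one. Hence the final measures $\nu_s$ have a common total mass, which is at least one. Dividing by it gives a private rule with no error. A participant is marked with probability at most $M$, and a marked share has at most $N^{2^n}$ possible values. Conditioning on whether $j$ is marked gives the stated bound.
\end{proof}

\section{Schemes for Two Participants}

Fix distinct participants $x$ and $y$. Let $\mathcal{Q}$ be the family of minimal qualified sets that meet $\{x,y\}$. For $Q\in\mathcal{Q}$, we call $Q\cap\{x,y\}$ the {\it type} of $Q$, and write $Q^\circ=Q\setminus\{x,y\}$. For an unqualified set $U$ let
$$\tau(U)=\{Q\in\mathcal{Q}:Q^\circ\subseteq U\}.$$
The type of a member of $\tau(U)$ is never contained in $U$. In both constructions below, the secret is simply split among each minimal qualified set outside $\mathcal{Q}$. This gives nothing to $x$ or $y$ and reveals nothing to an unqualified set.

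\begin{la}\label{onetwo}
Every access structure has a scheme with $h(x)\leq1$ and $h(y)\leq2$.
\end{la}
\begin{proof}
Choose $a,b,b'\in G$ uniformly and independently. Give $a$ to $x$ and $(b,b')$ to $y$. For each $Q\in\mathcal{Q}$, split $s+a$, $s+b$, or $s+a+b'$ among $Q^\circ$, according as $Q$ has type $x$, $y$, or $xy$. An unqualified set learns at most one of
\begin{gather*}
(a,\ b,\ b'),\qquad (a,\ s+b,\ s+a+b'),\\
(b,\ b',\ s+a),\qquad(s+a,\ s+b,\ s+a+b'),
\end{gather*}
and each of these is independent of $s$.
\end{proof}

From now until the end of the proof of Theorem \ref{main}, assume that $x,y$ have no ladder. The idea is to give $x$ and $y$ one key each, and to give $Q^\circ$ a table in which the keys of $Q$ point to the secret. The rest of the table is filled with decoys. The difficulty is that one set of decoys must mislead all unqualified sets, although they see different tables and know different keys.

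For $Q\in\mathcal{Q}$ define $\ell_Q:G^2\to G$ by $\ell_Q(a,b)=a$, $b$, or $a+b$, according as $Q$ has type $x$, $y$, or $xy$. For $\sigma\subseteq\mathcal{Q}$ write $\ell_\sigma=(\ell_Q)_{Q\in\sigma}$ and $T_\sigma=\bigcup_{Q\in\sigma}Q^\circ$. The family
$$\mathcal{K}=\{\sigma\subseteq\mathcal{Q}:T_\sigma\notin\Gamma\}$$
is closed under taking subsets and contains every $\tau(U)$.

Call $\sigma\in\mathcal{K}$ {\it $x$-tied} if it has members of both types $x$ and $xy$, and $T_\sigma y\notin\Gamma$. Define {\it $y$-tied} symmetrically. An $x$-tied family has $T_\sigma x\in\Gamma$, so it is not $y$-tied. Put
$$G_\sigma=\begin{cases}G\times\{0\}&\text{if $\sigma$ is $x$-tied,}\\ \{0\}\times G&\text{if $\sigma$ is $y$-tied,}\\ G^2&\text{otherwise.}\end{cases}$$
An $x$-tied family has no member of type $y$, and vice versa. Consequently
\begin{equation}\label{onto}
\ell_Q(G_\sigma)=G\qquad\text{for all }Q\in\sigma.
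\end{equation}
Finally, let $G_U$ consist of those $(a,b)\in G^2$ with $a=0$ if $x\in U$, and $b=0$ if $y\in U$. The absence of ladders is used only in the following lemma.

\begin{la}\label{compatible}
Let $U$ be a maximal unqualified set, let $\sigma\in\mathcal{K}$, and let $\pi=\sigma\cap\tau(U)$. Then $\ell_\pi(G_\sigma)=\ell_\pi(G_U)$.
\end{la}
\begin{proof}
There is nothing to prove if $\pi$ is empty. If all members of $\pi$ have the same type, then $\ell_\pi$ repeats a single map $\ell_Q$. It maps $G_\sigma$ onto $G$ by \eqref{onto}, and it maps $G_U$ onto $G$ because the type of $Q$ is not contained in $U$. So suppose that two types occur in $\pi$. We show that $G_\sigma=G_U$.

{\it Case 1:} $U$ meets $\{x,y\}$, say $y\in U$.

Then $x\notin U$, and the two types are $x$ and $xy$. Choose $Q\in\pi$ of type $xy$. We have $Q^\circ xy\in\Gamma$, and $Q^\circ x\notin\Gamma$ by minimality. Also $T_\pi x\in\Gamma$, and $T_\pi y\notin\Gamma$ since $T_\pi y\subseteq U$. If $T_\sigma y$ were qualified, $Q^\circ\subseteq T_\pi\subseteq T_\sigma$ would be a ladder. Hence $\sigma$ is $x$-tied, and $G_\sigma=G\times\{0\}=G_U$.

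{\it Case 2:} $x,y\notin U$.

Here $G_U=G^2$. Suppose that $\sigma$ is $x$-tied. The types in $\pi$ are again $x$ and $xy$, and we choose $Q$ as before. Now $T_\pi y\notin\Gamma$ because $T_\pi\subseteq T_\sigma$, while $Uy\in\Gamma$ by maximality. Thus $Q^\circ\subseteq T_\pi\subseteq U$ is a ladder, a contradiction. By symmetry $\sigma$ is not $y$-tied either, so $G_\sigma=G^2$.
\end{proof}

We count decoys with a parity device, which adapts the use of even and odd subsets in the visual secret sharing of Naor and Shamir \cite{NS}. Consider the pairs $(\sigma,\sigma')$ with $\sigma\subseteq\sigma'\in\mathcal{K}$. Call such a pair {\it even} or {\it odd} according to the parity of $|\sigma'\setminus\sigma|$.

\begin{la}\label{parity}
Let $\pi\subseteq\tau\in\mathcal{K}$. Among the pairs with $\sigma\cap\tau=\pi$, the number of even pairs minus the number of odd pairs is $1$ if $\pi=\tau$, and $0$ otherwise.
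\end{la}
\begin{proof}
For a fixed $\sigma'\not\subseteq\tau$, adding or removing a fixed element of $\sigma'\setminus\tau$ in $\sigma$ matches the even pairs with the odd ones. The remaining pairs have $\sigma=\pi$, and they contribute $\sum_{\pi\subseteq\sigma'\subseteq\tau}(-1)^{|\sigma'\setminus\pi|}$.
\end{proof}

We can now describe the sharing rule. Let $L=\lceil\log N\rceil$, and let $s\in G$ be the secret.
\begin{enumerate}[1.]
\item Choose $\xi=(\xi_x,\xi_y)$ uniformly in $G^2$. Give the key $\xi_x$ to $x$ and the key $\xi_y$ to $y$.
\item For each $t\in G$ make a collection of {\it records}. A record consists of a {\it support}, which is a subset of $\mathcal{Q}$, and a {\it point} of $G^2$. The {\it decoy} for a pair $(\sigma,\sigma')$ is a record with support $\sigma$ and point $\xi+w$, where $w$ is uniform in $G_\sigma$ and is chosen independently for every decoy.

For $t\neq s$, collection $t$ contains one decoy for each even pair. Collection $s$ contains one decoy for each odd pair, together with the {\it true record}, which has support $\mathcal{Q}$ and point $\xi$.
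\item For each $Q\in\mathcal{Q}$ make a table with rows indexed by $G$. Row $t$ is the multiset of values of $\ell_Q$ at the points of those records in collection $t$ whose support contains $Q$. Split this table among $Q^\circ$.
\item For each $Q\in\mathcal{Q}$, list in a fixed order the indices of the rows of its table that contain $\ell_Q(\xi)$. This list includes $s$. Split the position of $s$ in the list, taken modulo $L$, among all of $Q$.
\end{enumerate}
The members of $Q$ can recover their table, the value $\ell_Q(\xi)$, and the position. They output the first entry of the list whose position agrees with it modulo $L$. This is $s$ whenever the list has at most $L$ entries.

\begin{la}\label{private}
This sharing rule is private.
\end{la}
\begin{proof}
It suffices to consider a maximal unqualified set $U$. Put $\tau=\tau(U)$. Apart from independent random summands, $U$ learns only its own keys and the tables of the members of $\tau$. In particular it learns none of the positions.

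For a record with support $\sigma$ and point $z$, let $\pi=\sigma\cap\tau$ and call $(\pi,\ell_\pi(z))$ its {\it trace}. Row $t$ of each table seen by $U$ is a function of the multiset of traces in collection $t$.

Condition on the keys held by $U$, whose distribution does not depend on $s$. Then $\xi$ is uniform on a coset $E$ of $G_U$. Given $\xi$, the traces of the decoys are independent. By Lemma \ref{compatible}, a decoy with $\sigma\cap\tau=\pi$ has $\ell_\pi(z)$ uniform on
$$\ell_\pi(\xi)+\ell_\pi(G_\sigma)=\ell_\pi(\xi+G_U)=\ell_\pi(E).$$
This set does not depend on $\xi\in E$. The traces of the decoys are therefore independent of each other and of $\xi$. The true record has trace $(\tau,\ell_\tau(\xi))$, and $\ell_\tau(\xi)$ is uniform on $\ell_\tau(E)$.

So all traces are independent, and a trace with first entry $\pi$ has second entry uniform on $\ell_\pi(E)$. By Lemma \ref{parity}, the number of traces with first entry $\pi$ is the same in collection $s$ as in every other collection. Hence the multisets of traces in the $N$ collections are independent and identically distributed, with a distribution that does not involve $s$.
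\end{proof}

\begin{thm}\label{main}
Suppose that the participants $x,y$ have no ladder, as is always the case when $\Gamma$ is induced by a matroid. For all large $N$ there is a perfect scheme for $\Gamma$ with $H(S)=\log N$ and
$$H(x),\,H(y)\leq\log N+O(\log\log N).$$
The other shares have entropy $O(N\log N)$. The constants depend only on $\Gamma$.
\end{thm}
\begin{proof}
Let $K$ be the number of even pairs, which does not depend on $N$. Fix $Q\in\mathcal{Q}$. There are at most $KN$ decoys outside collection $s$ whose support contains $Q$. By \eqref{onto}, each of them independently contributes the value $\ell_Q(\xi)$ to the table of $Q$ with probability $1/N$. The decoder of $Q$ can fail only if at least $L$ of them do so, which has probability at most $\binom{KN}{L}N^{-L}\leq K^L/L!$. The total error thus satisfies
$$\delta\leq N|\mathcal{Q}|\,(eK/L)^L.$$
Since $L=\lceil\log N\rceil$, this is eventually smaller than every fixed negative power of $N$.

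Each of $x$ and $y$ holds one key and at most $|\mathcal{Q}|$ residues modulo $L$, so
$$\log|\Omega_x|,\ \log|\Omega_y|\leq\log N+|\mathcal{Q}|\log L.$$
A table has $N$ rows of bounded length, so the other shares have $O(N\log N)$ bits. Remove any published tables as in Section 2, and apply Lemma \ref{repair}. Its last term tends to zero.
\end{proof}

Say that $(\alpha,\beta)$ is {\it approachable} for $x,y$ if for every $\varepsilon>0$ some perfect scheme has $h(x)\leq\alpha+\varepsilon$ and $h(y)\leq\beta+\varepsilon$.

\begin{thm}\label{region}
Let $x,y$ be distinct participants in any access structure.
\begin{enumerate}[(i)]
\item If they have no ladder, then $(\alpha,\beta)$ is approachable if and only if $\alpha,\beta\geq1$.
\item If they have a ladder, then $(\alpha,\beta)$ is approachable if and only if $\alpha,\beta\geq1$ and $\alpha+\beta\geq3$.
\end{enumerate}
\end{thm}
\begin{proof}
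The conditions are necessary by Lemmas \ref{step} and \ref{ladder}. Sufficiency in (i) is Theorem \ref{main}. For (ii), run independent copies of the scheme of Lemma \ref{onetwo} on independent secrets, interchanging $x$ and $y$ in some of the copies. This gives every rational point of the segment from $(1,2)$ to $(2,1)$ as an upper bound for $(h(x),h(y))$.
\end{proof}

\section{The Vamos Matroid}

We use the notation of \cite{MB}. The Vamos matroid has rank four, and its eight elements are grouped into the pairs $A=\{v_1,v_2\}$, $B=\{v_3,v_4\}$, $C=\{v_5,v_6\}$, and $D=\{v_7,v_8\}$. Its only dependent sets with at most four elements are $AB$, $AC$, $BC$, $BD$, and $CD$.

The dealer $S$ is $v_1$ in $V_1$ and $v_6$ in $V_6$. Write $t$ for the other member of the dealer's pair. In $V_1$ the qualified sets of at most three participants are $tB$ and $tC$, and the unqualified sets of at least four are $BC$, $BD$, and $CD$. In $V_6$ the former are $tA$, $tB$, and $tD$, and the latter are $AB$ and $BD$.

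The following is Lemma 6 of \cite{MB}, with the individual share sizes retained.

\begin{la}\label{pairs}
Let $Y=\{S,t\}$, and let $X=\{p,q\}$ be a Vamos pair with $Xt\in\Gamma$. Then $h(Y|X)\leq h(t)$ and $h(X|Y)\leq h(p)+h(q)-1$.
\end{la}
\begin{proof}
First, $h(Y|X)=h(t|X)\leq h(t)$. Second, Lemma \ref{step} gives $h(X|Y)\leq h(p)+h(q|ptS)=h(p)+h(q|pt)-1$.
\end{proof}

To see that three participants suffice, we follow \cite{BLP} in applying the Zhang--Yeung inequality to the four pairs, taking care to involve only three share sizes.

\begin{thm}\label{three}
Every scheme for $V_1$ has $5h(v_2)+2h(v_3)+2h(v_4)\geq10$, and every scheme for $V_6$ has $5h(v_5)+2h(v_1)+2h(v_2)\geq10$.
\end{thm}
\begin{proof}
The inequality of \cite{ZY} states that $\Phi+\Delta\geq0$, where
\begin{align*}
\Phi={}&3h(AB)+3h(AC)+3h(BC)-4h(ABC)\\
&-h(A)-2h(B)-2h(C),\\
\Delta={}&h(BD)+h(CD)-h(AD)-h(BCD).
\end{align*}
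Put $w=h(t)$. Put $u=h(v_3)+h(v_4)-1$ for $V_1$, and $u=h(v_1)+h(v_2)-1$ for $V_6$. In both cases we must show that $5w+2u\geq8$.

{\it Case 1:} The structure is $V_1$.

Lemma \ref{step} gives $h(B|C)\geq h(B|Cv_7)\geq1$, and $h(A|BC)\geq h(S|BC)=1$. With Lemma \ref{pairs} we obtain
\begin{align*}
\Phi&=h(B|A)+2h(A|B)+3h(A|C)-h(B|C)-4h(A|BC)\\
&\leq u+5w-5.
\end{align*}
Next, $h(A|D)=h(t|D)+1$ because $tD$ is unqualified. By Lemmas \ref{step} and \ref{twoways},
$$h(B|D)=h(t|D)+h(B|tD)-h(t|BD)\leq h(t|D)+u-1.$$
Since $h(B|CD)\geq1$, it follows that
$$\Delta=h(B|D)-h(A|D)-h(B|CD)\leq u-3.$$

{\it Case 2:} The structure is $V_6$.

Here $h(C|AB)\geq1$ and $h(A|B)\geq h(A|Bv_7)\geq1$, so
$$h(A|BC)=h(A|B)+h(C|AB)-h(C|B)\geq2-w.$$
Therefore
\begin{align*}
\Phi&=h(C|A)+2h(A|C)+2h(C|B)-h(A|BC)-3h(C|AB)\\
&\leq2u+4w-5.
\end{align*}
Also $h(A|D)\geq h(v_1|Dv_2)+h(v_2|Dv_1)\geq2$ and $h(C|BD)\geq1$, so
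$$\Delta=h(C|D)-h(A|D)-h(C|BD)\leq w-3.$$

In each case $0\leq\Phi+\Delta\leq5w+2u-8$.
\end{proof}

We now look more closely at the participants $v_2$ and $v_3$ of $V_1$, to whom Theorem \ref{main} applies.

\begin{la}\label{aux}
Let $Z$ be a random variable jointly distributed with a scheme for $V_1$. Then
$$h(A|Z)+h(v_3)+i(Z;ACD|B)+i(Z;ABD|C)\geq3.$$
\end{la}
\begin{proof}
Since $v_2D$ is unqualified and $v_2v_3D$ is qualified, Lemma \ref{step} gives $h(v_3|AD)\leq h(v_3)-1$. Hence
$$h(Av_3|DZ)\leq h(A|Z)+h(v_3)-1.$$
On the other hand, $h(v_3|CD)\geq1$ and $h(S|BD)=1$, so
\begin{align*}
h(Av_3|DZ)&\geq h(v_3|CDZ)+h(S|BDZ)\\
&\geq2-i(Z;v_3|CD)-i(Z;S|BD).
\end{align*}
By the chain rule, the last two mutual informations are at most $i(Z;ABD|C)$ and $i(Z;ACD|B)$ respectively.
\end{proof}

Part (i) of the next theorem gives the bound $3/4$ for linear schemes that was found by linear programming in \cite{FKMP}; what matters here is that two participants account for it. Part (ii) uses repeated conditionally independent copies, in the manner of Mat\'u\v{s} \cite{Matus}. Part (iii) is related to the essentially conditional inequalities of \cite{KR}.

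\begin{thm}\label{sharp}
Consider a scheme for $V_1$.
\begin{enumerate}[(i)]
\item If it is linear, then $2h(v_2)+h(v_3)\geq4$.
\item For every integer $k\geq0$,
$$(2k+1)\bigl(h(v_2)-1\bigr)+h(v_3)+\frac{h(B)}{k+1}\geq2.$$
\item If $h(v_2)=1$, then $h(v_3)\geq2$.
\item If $0<\varepsilon\leq1/2$ and $h(v_2),h(v_3)\leq1+\varepsilon$, then $h(v_4)\geq\frac1{8\varepsilon}-2$.
\end{enumerate}
\end{thm}
\begin{proof}
Put $\eta=h(v_2)-1$. Lemma \ref{pairs} gives $h(A|B),h(A|C)\leq1+\eta$, and we have $h(A|BC)\geq1$.

(i) Identify each variable with the space of linear forms that it determines, and take $Z=A\cap B\cap C$. Both mutual informations in Lemma \ref{aux} vanish. Since $(A\cap B)+(A\cap C)\subseteq A\cap(B+C)$, counting dimensions gives
$$h(A|Z)\leq h(A|B)+h(A|C)-h(A|BC)\leq1+2\eta.$$
Now apply the lemma.

(ii) Given $BC$, sample $A_1,\dots,A_{k+1}$ from the conditional distribution of $A$, independently of each other and of $AD$. Put $Z_j=(A_1,\dots,A_j)$. Then
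\begin{align*}
i(Z_j;ACD|B)&=h(Z_j|B)-h(Z_j|BC)\\
&\leq j\bigl(h(A|B)-h(A|BC)\bigr)\leq j\eta,
\end{align*}
and likewise $i(Z_j;ABD|C)\leq j\eta$. The triples $(A,B,Z_j)$ and $(A_{j+1},B,Z_j)$ have the same distribution, so
$$\sum_{j=0}^k i(A;B|Z_j)=i(Z_{k+1};B)\leq h(B).$$
Consequently, for some $j\leq k$,
$$h(A|Z_j)\leq h(A|B)+i(A;B|Z_j)\leq1+\eta+\frac{h(B)}{k+1}.$$
Apply Lemma \ref{aux} with $Z=Z_j$.

(iii) Let $k$ tend to infinity in (ii).

(iv) With $m=k+1$, part (ii) gives $h(B)\geq m(1-2m\varepsilon)$. Choose a positive integer $m$ within $1/2$ of $1/(4\varepsilon)$. Then $h(B)\geq1/(8\varepsilon)-\varepsilon/2$, and $h(v_4)\geq h(B)-1-\varepsilon$.
\end{proof}

\section{Conclusion}

Lemma \ref{ports} and Theorem \ref{region} determine the $2$-local information rate of every access structure:
$$\rho_2(\Gamma)=\begin{cases}1&\text{if $\Gamma$ is induced by a matroid,}\\ 2/3&\text{otherwise.}\end{cases}$$
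Thus no information inequality, known or unknown, can bound the rate of such a matroid-induced structure away from one using the sizes of only two shares. By Theorem \ref{three},
$$\rho_3(V_1)\leq\frac9{10}\qquad\text{and}\qquad\rho_3(V_6)\leq\frac9{10},$$
so for the Vamos matroid three shares are both necessary and sufficient.

Theorem \ref{sharp} shows that the supremum defining $\rho_{\{v_2,v_3\}}(V_1)=1$ is not attained, and that it is not approached by linear schemes or by schemes of bounded information ratio $\max_j h(v_j)$. When $h(v_2),h(v_3)\leq1+\varepsilon$, the least possible normalized size of the largest share lies between $1/(8\varepsilon)-2$ and $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$, the upper bound coming from Theorem \ref{main}. We do not know its true order of growth. Our schemes also give the two chosen participants long shares with a very small probability, and we leave open whether Theorem \ref{main} holds with the worst-case length of a share in place of its entropy.

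\begin{thebibliography}{99}

\bibitem{BLP}
A. Beimel, N. Livne, C. Padr\'o. ``Matroids Can Be Far From Ideal Secret Sharing.'' {\it Lecture Notes in Computer Science}, vol.~4948, pp. 194--212, 2008.

\bibitem{BDDV}
C. Blundo, A. De Santis, R. De Simone, U. Vaccaro. ``Tight Bounds on the Information Rate of Secret Sharing Schemes.'' {\it Designs, Codes and Cryptography}, vol.~11, pp. 107--122, 1997.

\bibitem{BD}
E. F. Brickell, D. M. Davenport. ``On the Classification of Ideal Secret Sharing Schemes.'' {\it Journal of Cryptology}, vol.~4, pp. 123--134, 1991.

\bibitem{FKMP}
O. Farr\`as, T. Kaced, S. Mart\'in, C. Padr\'o. ``Improving the Linear Programming Technique in the Search for Lower Bounds in Secret Sharing.'' {\it EUROCRYPT 2018}, pp. 597--621, 2018.

\bibitem{GR}
E. G\"urp{\i}nar, A. Romashchenko. ``How to Use Undiscovered Information Inequalities: Direct Applications of the Copy Lemma.'' arXiv:1901.07476, 2019.

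\bibitem{HC}
Y. Huang, Q. Chen. ``Secret Sharing for One-Element Extensions of Matroid Ports.'' arXiv:2612.33255, 2026.

\bibitem{Kaced}
T. Kaced. ``Almost-Perfect Secret Sharing.'' arXiv:1103.2544, 2011.

\bibitem{KR}
T. Kaced, A. Romashchenko. ``Conditional Information Inequalities for Entropic and Almost Entropic Points.'' {\it IEEE Transactions on Information Theory}, vol.~59, pp. 7149--7167, 2013.

\bibitem{MFP}
J. Mart\'i-Farr\'e, C. Padr\'o. ``On Secret Sharing Schemes, Matroids and Polymatroids.'' {\it Journal of Mathematical Cryptology}, vol.~4, pp. 95--120, 2010.

\bibitem{Matus}
F. Mat\'u\v{s}. ``Infinitely Many Information Inequalities.'' {\it 2007 IEEE International Symposium on Information Theory}, pp. 41--44, 2007.

\bibitem{MB}
J. R. Metcalf-Burton. ``Improved Upper Bounds for the Information Rates of the Secret Sharing Schemes Induced by the Vamos Matroid.'' arXiv:0809.3010, 2008.

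\bibitem{NS}
M. Naor, A. Shamir. ``Visual Cryptography.'' {\it Lecture Notes in Computer Science}, vol.~950, pp. 1--12, 1995.

\bibitem{Sey76}
P. D. Seymour. ``A Forbidden Minor Characterization of Matroid Ports.'' {\it Quarterly Journal of Mathematics}, vol.~27, pp. 407--413, 1976.

\bibitem{Sey92}
P. D. Seymour. ``On Secret-Sharing Matroids.'' {\it Journal of Combinatorial Theory, Series B}, vol.~56, pp. 69--73, 1992.

\bibitem{ZY}
Z. Zhang, R. W. Yeung. ``On Characterization of Entropy Function via Information Inequalities.'' {\it IEEE Transactions on Information Theory}, vol.~44, pp. 1440--1452, 1998.

\end{thebibliography}
\end{document}
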